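\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\T}{\mathcal{T}}
\renewcommand{\S}{\mathcal{S}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A short proof of the greedy guarantee for\\ Wasserstein distance based reweighing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider two well separated data-sets in the $d$ dimensional boolean hypercube that can be covered by a few small balls. The main theorem of Worah (arXiv:2401.11562) says that greedy matching, run on a vanishing fraction of the data, approximates their $1$-Wasserstein distance within a factor sublinear in $d$.

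We give a short elementary proof. The matching step is an induction with one concave potential, and the sampling step is a variance computation. The proof also improves the factor to $2d^{\log_3(3/2)}=O(d^{0.37})$ throughout the parameter range.

The matching step needs no covering assumption. On every instance in the hypercube, greedy is within $2d^{\log_3(3/2)}-1$ of optimal, and this value is attained when $d$ is a power of $3$.
\end{abstract}

\section{Introduction}

One way to make a training set $\S$ imitate another data-set $\T$ is to transport the mass of $\T$ onto $\S$ and reweigh accordingly. Exact optimal transport is expensive on large inputs. Worah~\cite{worah} therefore draws a random sample from each data-set and matches the samples greedily, closest pair first. The main theorem of that paper (Theorem~\ref{thm:worah} below) bounds the approximation ratio of this procedure.

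The original proof has two halves. The first splits the greedy and optimal matchings into alternating cycles, relates the length of a cycle to its metric entropy, and applies the theorem of Reingold and Tarjan~\cite{rt}. The second controls the sample through a covering of the space of measures, a Sanov type bound and a transportation-entropy inequality.

Our proof uses none of these tools and gives a stronger conclusion. In particular,
\begin{itemize}
\item Theorem~\ref{thm:match} bounds the greedy ratio by $2d^{\log_3(3/2)}-1$. It is proved from the triangle inequality by examining a single greedy step.
\item Lemma~\ref{lem:sample} bounds the sampling error by the size of the support. The covering assumption serves only to count that support.
\item Theorem~\ref{thm:main} combines the two and implies Worah's theorem for all values of its parameters.
\end{itemize}

{\em Organization:} Section~\ref{sec:rel} credits earlier work. Section~\ref{sec:stmt} states the results and explains how they fit together. Section~\ref{sec:example} gives the tight example, which also motivates the potential. The supplement contains the formal setup (Section~\ref{sec:setup}) and the proofs (Section~\ref{sec:proofs}).

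\section{Related work}\label{sec:rel}

Reingold and Tarjan~\cite{rt} proved that the worst case ratio of greedy matching on $n$ points of a metric space is $\Theta(n^{\log_2(3/2)})$. The example in Section~\ref{sec:example} is theirs. Their upper bound rests on a recurrence over alternating cycles, in which a linear function is minimized at the corners of a triangle; Azar and Jacob-Fanani~\cite{azar} give a version that includes the bipartite case. We borrow that corner check in Lemma~\ref{lem:exchange}.

Repairing a comparison matching by a two-edge exchange is also a known idea. Emek, Langner and Wattenhofer~\cite{elw} use it for stable matchings and record the exchanges in a forest. Ottolini and Steinerberger~\cite{os} perform the exchange after each greedy step and track the growth of the optimal cost, in order to bound greedy under concave costs. Their argument is the closest to ours. All of these bounds depend on the number of points. What we add is a potential that pays for each exchange immediately and gives a sharp bound in terms of the diameter. We have not found this potential or bound in earlier work, and we know of no proof of Theorem~\ref{thm:worah} other than that of~\cite{worah}.

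The sampling estimates are standard; see Propositions~1 and~4 of Weed and Bach~\cite{wb} for more general versions. We prove the cases we need.

\section{Problem statement and overview of results}\label{sec:stmt}

Let $Q_d=\{0,1\}^d$, and write $|uv|$ for the $\ell_1$ distance between $u$ and $v$. As in~\cite{worah}, the data-sets $\S$ and $\T$ have $\Theta(n)$ points each in $Q_d$, where $d=\Theta(\log n)$, and they carry probability weights $\P_\S$ and $\P_\T$. The instance is {\em $(\eta,\zeta)$-bounded} if $\eta$ balls of $Q_d$ of radius $\zeta$ cover $\S\cup\T$. The goal is to approximate the $1$-Wasserstein distance $W:=W_1(\P_\S,\P_\T)$. Throughout,
\[
p:=\log_3 2\approx0.631,\qquad \theta:=1-p=\log_3(3/2)\approx0.369 .
\]

\subsection{The sampled greedy algorithm}

Let $R,B$ be finite multisets in $Q_d$ with $|R|\le|B|$. A {\em matching} assigns to every element of $R$ its own element of $B$, with copies of a point treated as different elements. Its cost is the sum of its edge lengths, and $\OPT(R,B)$ is the least cost. The {\em greedy algorithm} matches a closest pair $(r,b)\in R\times B$, deletes both, and repeats until $R$ is empty. Ties are broken arbitrarily.\footnote{In~\cite{worah} this rule is implemented by parallel breadth first searches from the points of $R$. Searches whose radii grow in step from $0$ produce a run of the closest pair rule.}

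\begin{algorithm}[htb]
\caption{Greedy matching on a random sample~\cite{worah}}\label{alg}
\begin{algorithmic}[1]
\STATE Independently draw $m$ points $R$ from $\P_\T$ and $m$ points $B$ from $\P_\S$.
\STATE Run the greedy algorithm on $(R,B)$.
\STATE {\bf return} the matching and its average edge length $\widehat G$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical results}

The result to be proved is Theorem~B.16 of~\cite{worah}, whose case $\xi=2$ is summarized there as Theorem~3.3.\footnote{Theorem~3.2 of~\cite{worah}, which motivates the use of $W_1$, is a separate statement. It bounds a total variation distance by $O(W)$ when $W=\Omega(1)$. In that form it follows from the fact that total variation is at most $1$.}

\begin{theorem}[Worah]\label{thm:worah}
Fix $\xi>1$ and $0\le c\le\frac{1}{\xi(1+\log_2(3/2))}$. Assume that
\begin{enumerate}
\item the instance is $(\eta,\zeta)$-bounded with $\eta,\zeta=O(\log^c n)$; and
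\item $W\ge\log\log n+s_n$, where $s_n\ge0$ is a term depending on the spread of $\P_\S$ and $\P_\T$.
\end{enumerate}
Then for some sample size $m=o(n)$, with probability $1-o(1)$, Algorithm~\ref{alg} approximates $W$ within a factor
\begin{equation}\label{eq:old}
\max\Big\{2\zeta,\ O\Big(d^{\frac{1+\xi\log_2(3/2)}{\xi(1+\log_2(3/2))}}\Big)\Big\}.
\end{equation}
\end{theorem}

The value of $s_n$ will not matter. We prove the following explicit version.

\begin{theorem}\label{thm:main}
If the instance is $(\eta,\zeta)$-bounded, $W\ge1$ and $m\ge\eta(d+1)^\zeta d^6$, then with probability at least $1-1/d$,
\[
(1-1/d)\,W\ \le\ \widehat G\ \le\ 2d^{\theta}\,W .
\]
\end{theorem}

To deduce Theorem~\ref{thm:worah}, note that $1+\log_2(3/2)=1/p$. Hence $c\le p/\xi<1$, and we may take
\[
m=\lceil\eta(d+1)^\zeta d^6\rceil=\exp\big(O(\log^c n\cdot\log\log n)\big)=n^{o(1)}.
\]
Also $W\ge1$ for large $n$, and $1/d\to0$. Finally, the exponent in~\eqref{eq:old} equals $\theta+p/\xi$, which exceeds $\theta$ for every $\xi$. (For an estimate that is at least $W$, divide $\widehat G$ by $1-1/d$.)

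\subsubsection{Metric bipartite matching}

The first ingredient of Theorem~\ref{thm:main} is deterministic.

\begin{theorem}\label{thm:match}
For all finite multisets $R,B$ in $Q_d$ with $|R|\le|B|$, every run of the greedy algorithm costs at most $(2d^\theta-1)\,\OPT(R,B)$.
\end{theorem}

This implies the matching guarantee of~\cite[Theorems~3.4 and~B.13]{worah}, which is the factor~\eqref{eq:old} under a covering assumption. Since $|R|<|B|$ is allowed, it also applies to the supply and demand multisets that the reweighing algorithm of~\cite{worah} builds for any tilt factor.

The idea is to keep a comparison matching on the points that greedy has not yet used. A greedy step destroys at most two of its edges. If it destroys two, we join the two abandoned endpoints. We give an edge of length $t$ a budget of $2d^\theta t^p-t$. The budgets of the destroyed edges then cover both the length of the greedy edge and the budget of the new edge.

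\subsubsection{Greedy on a random sample}

For the second ingredient, let $\hat\mu$ be the empirical distribution of $m$ independent draws from $\mu$.

\begin{lemma}\label{lem:sample}
If $\mu$ is supported on at most $K$ points of $Q_d$, then $\E\,W_1(\hat\mu,\mu)\le\frac d2\sqrt{K/m}$.
\end{lemma}

An $(\eta,\zeta)$-bounded instance occupies at most $K=\eta(d+1)^\zeta$ points of $Q_d$. Thus the hypotheses of Theorem~\ref{thm:worah} themselves force the $\Theta(n)$ data points to contain repetitions, and data-sets must be read as multisets. One may want a sample that is small compared with the volume of the balls as well. The next variant, which is not needed for the results above, provides one.

\begin{proposition}\label{prop:few}
If the instance is $(\eta,\zeta)$-bounded, $W\ge1$ and $m\ge\eta d^6$, then with probability at least $1-2/d$,
\[
(1-1/d)\,W\le\widehat G\le2d^\theta(W+4\zeta).
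\]
\end{proposition}

Under the hypotheses of Theorem~\ref{thm:worah}, this ratio is $O(d^\theta(1+\zeta))=O(d^{\theta+p/\xi})$. So $O(\log^7 n)$ samples already give the original factor~\eqref{eq:old}.

\section{Example: the matching bound is attained}\label{sec:example}

We place the example of~\cite{rt} in the hypercube. Let $d=3^k$, and embed $\{0,\dots,d\}$ isometrically in $Q_d$ by $t\mapsto1^t0^{d-t}$. Remove middle thirds from $[0,d]$ for $k$ rounds, leaving $2^k$ unit intervals. Let $R$ be their left endpoints and $B$ their right endpoints. These points are distinct, so $\OPT(R,B)=2^k$.

Suppose the unmatched points are the endpoints of the $2^{k-j}$ intervals of length $3^j$ in this construction, as they are initially with $j=0$. Any two of them are at least $3^j$ apart. If $j<k$, greedy may therefore match across every gap of length $3^j$, which gives the same situation for $j+1$. At $j=k$ it matches $0$ with $d$. It has paid $d-2^k$ for the gaps and $d$ for the last edge, so its ratio is
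\[
\frac{2d-2^k}{2^k}=2(3/2)^k-1=2d^\theta-1 .
\]

The example also explains the budget. When the intervals have length $t$, there are $(d/t)^p$ of them, and greedy still has to pay $2d-t(d/t)^p$. That is $2d^\theta t^p-t$ per interval.

\appendix

\section{Formal setup}\label{sec:setup}

\subsection{Wasserstein distance and matchings}

The distance $W_1(\mu,\nu)$ is the minimum of $\E\|X-Y\|_1$ over all couplings of $X\sim\mu$ and $Y\sim\nu$. We use two textbook facts. First, $W_1$ is a metric~\cite[Chapter~6]{villani}. Second, if $R$ and $B$ are multisets of size $m$ with empirical distributions $\hat\mu$ and $\hat\nu$, then
\begin{equation}\label{eq:birkhoff}
W_1(\hat\mu,\hat\nu)=\OPT(R,B)/m ,
\end{equation}
because every doubly stochastic matrix is a convex combination of permutation matrices~\cite{birkhoff}.

\subsection{The potential}

Define
\[
\phi(t):=2d^\theta t^p-t\qquad(0\le t\le d).
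\]
This function is concave, with $\phi(0)=0$. It is increasing, since $\phi'(t)=2p(d/t)^\theta-1\ge2p-1>0$ on $(0,d]$. From $d^\theta t^p\ge t$ and $3^p=2$ we get, respectively,
\begin{equation}\label{eq:phi}
\phi(t)\ge t\qquad\text{and}\qquad 2\phi(t/3)-t/3=\phi(t).
\end{equation}

\begin{lemma}[Exchange Lemma]\label{lem:exchange}
If $g,x,y,z\in[0,d]$ satisfy $g\le\min\{x,y\}$ and $z\le x+y+g$, then
\[
g+\phi(z)\le\phi(x)+\phi(y).
\]
\end{lemma}

\section{Proofs and details}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:exchange}}

\begin{proof}
By symmetry assume $x\le y$. Since $g\le x$, we have $z\le2x+y$, and it suffices to show that
\[
F(x,y):=\phi(x)-x+\phi(y)\ \ge\ \phi(z).
\]
If $y\ge z$, this holds because $\phi(x)\ge x$ and $\phi$ is increasing. Otherwise $(x,y)$ lies in the triangle $\{x\le y\le z\le2x+y\}$, whose corners are $(0,z)$, $(z,z)$ and $(z/3,z/3)$. As $F$ is concave, we need only check the corners. The first two fall under the case $y\ge z$, and $F(z/3,z/3)=\phi(z)$ by~\eqref{eq:phi}.
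\end{proof}

\subsection{Proof of Theorem~\ref{thm:match}}

\begin{proof}
For a matching $M$ of $(R,B)$, put $\Phi(M):=\sum_{uv\in M}\phi(|uv|)$. We show by induction on $|R|$ that every greedy run costs at most $\Phi(M)$, for every $M$. This is trivial if $R$ is empty.

Let $rb$ be the first greedy edge and $g$ its length, so every edge of $M$ has length at least $g$. The remaining steps form a greedy run on $(R-r,B-b)$. It is therefore enough to find a matching $M'$ of that instance with $g+\Phi(M')\le\Phi(M)$. Let $rb'$ be the edge of $M$ at $r$.
\begin{enumerate}
\item If $b=b'$, or if $M$ does not use $b$, delete $rb'$. Then $\Phi$ drops by $\phi(|rb'|)\ge|rb'|\ge g$.
\item Otherwise $M$ has an edge $r'b$ with $r'\ne r$. Replace $rb'$ and $r'b$ by $r'b'$. The triangle inequality gives $|r'b'|\le|r'b|+g+|rb'|$, so $\Phi$ drops by at least $g$, by Lemma~\ref{lem:exchange}.
\end{enumerate}
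This completes the induction.

Every edge length $t$ is either $0$ or at least $1$, so $t^p\le t$ and $\phi(t)\le(2d^\theta-1)t$. For an optimal $M$ this gives $\Phi(M)\le(2d^\theta-1)\OPT(R,B)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sample}}

\begin{proof}
Leave mass $\min\{\hat\mu(x),\mu(x)\}$ in place at each point $x$, and move the rest a distance of at most $d$. This shows $W_1(\hat\mu,\mu)\le\frac d2\sum_x|\hat\mu(x)-\mu(x)|$. Each $\hat\mu(x)$ has mean $\mu(x)$ and variance at most $\mu(x)/m$. Applying Cauchy--Schwarz twice,
\begin{equation}\label{eq:cs}
\E\sum_x|\hat\mu(x)-\mu(x)|\le\sum_x\sqrt{\mu(x)/m}\le\sqrt{K/m},
\end{equation}
and the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Any point of a ball of radius $\zeta$ is reached from the center in $\lfloor\zeta\rfloor$ moves, each of which flips one coordinate or does nothing. So $\mu:=\P_\T$ and $\nu:=\P_\S$ are supported on at most $K=\eta(d+1)^\zeta$ points. Let $\widehat W:=W_1(\hat\mu,\hat\nu)$. By the triangle inequality and Lemma~\ref{lem:sample},
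\[
\E|\widehat W-W|\le\E\,W_1(\hat\mu,\mu)+\E\,W_1(\hat\nu,\nu)\le d\sqrt{K/m}\le d^{-2}.
\]
By Markov's inequality, $|\widehat W-W|\le1/d\le W/d$ with probability at least $1-1/d$. On this event, \eqref{eq:birkhoff} and Theorem~\ref{thm:match} give
\[
(1-1/d)W\le\widehat W\le\widehat G\le(2d^\theta-1)\widehat W\le(2d^\theta-1)(1+1/d)W\le2d^\theta W .
\]
The last step uses $2d^\theta-1=\phi(1)\le\phi(d)=d$.
\end{proof}

This also completes the proof of Theorem~\ref{thm:worah}.

\subsection{Proof of Proposition~\ref{prop:few}}

\begin{proof}
Keep the notation $\mu,\nu,\widehat W$. Partition the points occupied by $\S\cup\T$ into at most $\eta$ cells of diameter at most $2\zeta$. Moving mass $\min\{\hat\mu(C),\mu(C)\}$ within each cell $C$, and the rest arbitrarily, gives
\[
W_1(\hat\mu,\mu)\le2\zeta+\frac d2\sum_C|\hat\mu(C)-\mu(C)| .
\]
By~\eqref{eq:cs} applied to cells, the last term has mean at most $\frac d2\sqrt{\eta/m}\le\frac12d^{-2}$. The same holds for $\nu$. So with probability at least $1-1/d$ we have $\widehat W\le W+4\zeta+1/d$, and then $\widehat G\le2d^\theta(W+4\zeta)$ as before.

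For the lower bound we use Kantorovich--Rubinstein duality~\cite[Chapters~5 and~6]{villani}: $W_1(\mu,\nu)$ is the maximum of $\E_\mu f-\E_\nu f$ over $1$-Lipschitz functions $f$ on $Q_d$. Fix a maximizer $f$, shifted to take values in $[0,d]$. The variable $Z:=\E_{\hat\mu}f-\E_{\hat\nu}f$ satisfies $Z\le\widehat W\le\widehat G$. It has mean $W$ and variance at most $d^2/(2m)$. By Chebyshev's inequality, $Z\ge W-1/d\ge(1-1/d)W$ except with probability at most $d^4/(2m)\le1/d$. A union bound over the two events finishes the proof.
\end{proof}

\end{document}
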